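\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf Three Weights and One Average:\\ A Simple Proof of the Budget Composition of PCKV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collecting key-value data under local differential privacy (LDP) requires perturbing both a key and its value. The main result of the PCKV framework of Gu et al.\ is that correlating the two perturbations costs less than the sum of their budgets. It was established by two separate calculations, one for PCKV-UE and one for PCKV-GRR. In this paper, we prove both bounds at full strength by a single two-step argument. For a fixed output, the likelihood of a sampled pair is proportional to one of three weights, and these weights are the same in both mechanisms. Averaging them gives the budget directly, with no case analysis over keys or parameters. The same argument shows that the budgets are exact whenever the key domain is larger than the padding length, and it extends to other samplers and key perturbations.
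\end{abstract}

\section{Introduction}

Local Differential Privacy (LDP) \cite{duchi} lets an untrusted server learn population statistics from reports that users randomize themselves. In many applications a user holds several key-value pairs, such as products and their ratings. If one pair is reported with budget $\epsilon_1$ for its key and $\epsilon_2$ for its value, sequential composition charges $\epsilon_1+\epsilon_2$.

Gu et al.\ \cite{pckv} showed that their mechanisms PCKV-UE and PCKV-GRR can be charged less. This budget composition (Theorems 2 and 3 of \cite{pckv}) is the privacy guarantee of their framework and the basis of its budget allocation. The two bounds look different: one is a maximum of two terms, and the other is a fraction involving the padding length $\ell$. Each has its own proof, which follows the real-valued input through sampling, discretization and perturbation.

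In this paper, we replace both proofs with two observations. First, given the sampled and discretized pair, all that matters is whether the output agrees with that pair, contradicts its value, or omits its key. The likelihoods of these three events are in the same proportion in both mechanisms. Second, the only relevant difference between the mechanisms is that a PCKV-GRR output names a single key, so a fixed output omits the sampled key with probability at least $1-1/\ell$.

The paper makes three contributions.

(1) We give one short proof of both composition theorems (Theorem \ref{thm:main}). It starts from the definitions of the mechanisms and uses no earlier result.

(2) We exhibit inputs that attain the bound for all $\epsilon_1,\epsilon_2\geqslant0$ (Theorem \ref{thm:exact}).

(3) We extend the bound to key perturbations that report at most $s$ keys, which interpolates between the two mechanisms (Corollary \ref{cor:general}).

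\section{Related Work}

PCKV is built on Randomized Response \cite{warner} and its extensions to large domains, Unary Encoding (UE) and Generalized Randomized Response (GRR) \cite{rappor,wang17}. Wang et al.\ \cite{wang18} analyzed Padding-and-Sampling for itemsets and found that it amplifies the privacy of GRR but not that of UE. This is the case $\epsilon_2=0$ of the theorem, and our averaging step extends their idea to three weights. Splitting off a common part of a mixture is also standard in amplification by subsampling \cite{balle}. Kairouz et al.\ \cite{kairouz} wrote the likelihoods of an output as a scale factor times a two-valued pattern, and we use the same viewpoint with three values.

For key-value data, Ye et al.\ \cite{privkv} gave the first LDP protocols, and Gu et al.\ \cite{pckv} obtained the bounds studied here. The latter work is the closest to ours. In particular, we borrow its device of dividing the UE likelihood by a product of noise probabilities \cite[Appendix A]{pckv}. Ma and Wang \cite{ma} gave a brief second proof of the privacy of PCKV-UE, using a $3\times3$ randomized response matrix. Xu et al.\ \cite{audit} estimated lower bounds on the privacy loss of both mechanisms by sampling their outputs. What we add is the reduction of both mechanisms to the same three weights, from which both formulas can be read off.

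\section{Preliminaries}

\subsection{Local Differential Privacy}

\begin{definition}[\textbf{LDP \cite{duchi}}]
A mechanism with finitely many outputs satisfies $\epsilon$-LDP if $\Pr(\y\mid\cS)\leqslant e^{\epsilon}\Pr(\y\mid\cS')$ for all inputs $\cS,\cS'$ and all outputs $\y$.
\end{definition}

\subsection{The PCKV Mechanisms}

An input $\cS$ is a set of key-value pairs with distinct keys in $\{1,\dots,d\}$ and values in $[-1,1]$. Fix an integer $\ell\geqslant1$, put $d'=d+\ell$, and call $d+1,\dots,d'$ the dummy keys. Fix budgets $\epsilon_1,\epsilon_2\geqslant0$ and put $p=e^{\epsilon_2}/(e^{\epsilon_2}+1)$. Each mechanism samples one pair $\langle k,v\rangle$ and perturbs it into a vector $\y\in\{1,-1,0\}^{d'}$.

\medskip\noindent\textbf{Padding-and-Sampling.}
With probability $|\cS|/\max\{|\cS|,\ell\}$, draw $\langle k,v^*\rangle$ uniformly from $\cS$. Otherwise draw a uniform dummy key $k$ and set $v^*=0$. Then round $v^*$ to a random $v\in\{1,-1\}$ with mean $v^*$. By construction,
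\begin{equation}\label{eq:sample}
\text{every key is sampled with probability at most }1/\ell.
\end{equation}

\noindent\textbf{PCKV-UE.}
Take $a,b\in(0,1)$ with $\frac{a(1-b)}{b(1-a)}=e^{\epsilon_1}$. Given $\langle k,v\rangle$, the entries of $\y$ are independent. The entry $\y[k]$ equals $v$, $-v$, $0$ with probabilities $ap$, $a(1-p)$, $1-a$. Every other entry has the law $q$, where $q(\pm1)=b/2$ and $q(0)=1-b$.

\medskip\noindent\textbf{PCKV-GRR.}
Take $b=1/(e^{\epsilon_1}+d'-1)$ and $a=e^{\epsilon_1}b$. The output is $\langle k,v\rangle$ with probability $ap$ and $\langle k,-v\rangle$ with probability $a(1-p)$. Each pair $\langle i,\pm1\rangle$ with $i\neq k$ has probability $b/2$. We write an output $\langle k',v'\rangle$ as the vector $\y$ whose only nonzero entry is $\y[k']=v'$.

\section{Budget Composition of PCKV}

\subsection{Problem Statement}

Given $\epsilon_1$ and $\epsilon_2$, the task is to bound the budget $\epsilon$ of the whole map $\cS\mapsto\y$. Theorems 2 and 3 of \cite{pckv} state that one may take
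\begin{align}
\epsilon&=\max\bigl\{\epsilon_2,\ \epsilon_1+\ln[2/(1+e^{-\epsilon_2})]\bigr\}&&\text{for PCKV-UE,}\label{eq:UE}\\
\epsilon&=\ln\frac{e^{\epsilon_1+\epsilon_2}+\lambda}{\min\{e^{\epsilon_1},(e^{\epsilon_2}+1)/2\}+\lambda}&&\text{for PCKV-GRR,}\label{eq:GRR}
\end{align}
where $\lambda=(\ell-1)(e^{\epsilon_2}+1)/2$. These are the statements we prove. The estimators of \cite{pckv} and their error analysis are a separate matter and are not treated here.

\subsection{The Original Proofs}

Appendices A and B of \cite{pckv} condition on the sampled key, keep its real value in the likelihood, and expand $\Pr(\y\mid\cS)$ into sums over possessed and dummy keys. Three case distinctions follow.

(1) For PCKV-UE, real and dummy sampled keys receive separate upper and lower bounds.

(2) For PCKV-GRR, possessed and dummy output keys receive separate upper and lower bounds.

(3) For PCKV-GRR, the regimes $a(1-p)<b/2$ and $a(1-p)\geqslant b/2$ lead to two ratios, which are simplified separately and then merged.

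None of these distinctions is needed below.

\section{Proposed Analysis}

\subsection{One Bound for Both Mechanisms}

The product $v\,\y[k]$ is $1$ if the output agrees with the sampled pair, $-1$ if it contradicts the value, and $0$ if it omits the key. We give these events the weights
\[
w_1=e^{\epsilon_1+\epsilon_2},\qquad w_{-1}=e^{\epsilon_1},\qquad w_0=(e^{\epsilon_2}+1)/2 .
\]
Since $\epsilon_1,\epsilon_2\geqslant0$, the largest weight is $w_1$ and the smallest is $w_{\min}=\min\{w_{-1},w_0\}$.

\begin{theorem}[\textbf{Unified Budget Composition}]\label{thm:main}
Let $m=1$ for PCKV-UE and $m=\ell$ for PCKV-GRR. Each mechanism satisfies $\epsilon$-LDP with
\begin{equation}\label{eq:main}
e^{\epsilon}=\frac{w_1+(m-1)w_0}{w_{\min}+(m-1)w_0}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{apx:main}.
\end{proof}

\noindent\textbf{Interpretation of Theorem \ref{thm:main}.}
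For $m=1$, the right side of \eqref{eq:main} is $\max\{w_1/w_{-1},\,w_1/w_0\}$, which gives \eqref{eq:UE}. For $m=\ell$, we have $(m-1)w_0=\lambda$, which gives \eqref{eq:GRR} term by term. The probability of an output is proportional to an average of weights. The input controls at most a $1/m$ share of this average, and the rest stays at $w_0$.

\subsection{Exactness and Extension}

Section 5.2 of \cite{pckv} illustrates the worst case for single pairs, and for sets when $\epsilon_2=0$. With the weights in hand, these examples extend to all budgets.

\begin{theorem}[\textbf{Exactness of the Budget}]\label{thm:exact}
Assume $d>\ell$ for PCKV-UE, or $d>1$ for PCKV-GRR. Then the mechanism does not satisfy LDP with any budget smaller than the $\epsilon$ in \eqref{eq:main}.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{apx:exact}.
\end{proof}

The upper bound also holds well beyond the two mechanisms.

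\begin{corollary}[\textbf{Other Samplers and Key Perturbations}]\label{cor:general}
Draw $\langle k,v\rangle$ with $v\in\{1,-1\}$ by any sampler satisfying \eqref{eq:sample}. Perturb it into a set $R$ of at most $s$ keys, where $s\geqslant1$. Suppose that $R$ has probability $c_Re^{\epsilon_1}$ if $k\in R$ and $c_R$ otherwise, with $c_R$ depending only on $R$. Report the keys in $R$ with independent signs: $k$, if present, gets $v$ with probability $p$, and every other key gets a uniform sign. This mechanism satisfies $\epsilon$-LDP with $\epsilon$ given by \eqref{eq:main} for $m=\max\{1,\ell/s\}$.
\end{corollary}
\begin{proof}
The proof is given in Appendix \ref{apx:general}.
\end{proof}

\noindent\textbf{Interpretation of Corollary \ref{cor:general}.}
PCKV-GRR has $s=1$, PCKV-UE has $s=d'$, and subset selection \cite{subset,yebarg} supplies the values in between. The bound gains from padding when every output names fewer than $\ell$ keys.

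\section{Comparison with Other Proofs}

\noindent\textbf{The Original Proofs.}
We condition on the pair after discretization, so real values never enter the likelihood and dummy keys behave like all other keys. The sampler enters only through \eqref{eq:sample}. The weights are already the terms of \eqref{eq:GRR}, so no final simplification is needed.

Two small repairs to \cite[Appendix B]{pckv} also become unnecessary. Its cases omit output keys that are real but not possessed. It also invokes $a>1/2$, which fails for the optimized parameters of \cite{pckv} when $d$ is large. Neither point affects the truth of \eqref{eq:GRR}, and Theorem \ref{thm:main} covers both situations.

\medskip\noindent\textbf{Comparing Two Sampled Pairs.}
The discussion after Theorem 2 in \cite{pckv} compares two sampled pairs, first with equal keys and then with different keys. Together with convexity, this is a short proof of \eqref{eq:UE}. However, the worst ratio between two pairs is $w_1/w_{\min}$ in both mechanisms, so this route misses the dependence on $\ell$ in \eqref{eq:GRR}.

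\medskip\noindent\textbf{Generic Amplification.}
Inserting the pairwise ratio $e^{\epsilon_0}=w_1/w_{\min}$ into the usual subsampling formula $e^\epsilon-1=(e^{\epsilon_0}-1)/\ell$ \cite{wang18,balle} does not recover \eqref{eq:GRR} in full either. For $e^\epsilon-1$, that formula and \eqref{eq:GRR} give, respectively,
\[
\frac{w_1-w_{\min}}{\ell\,w_{\min}}\qquad\text{and}\qquad\frac{w_1-w_{\min}}{w_{\min}+(\ell-1)w_0}.
\]
The first is strictly larger whenever $\ell>1$ and $w_{-1}<w_0$.

\section{Conclusion}

Up to a factor depending only on the output, PCKV-UE and PCKV-GRR have the same three-valued likelihood. Their composition theorems are therefore two instances of one bound on an average. This bound is exact when $d>\ell$, and it holds for every sampler that picks no key with probability above $1/\ell$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{apx:main}

\begin{proof}
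Fix an output $\y$.

\textbf{Step 1. Three weights.}
According as $v\,\y[k]$ is $1$, $-1$ or $0$, the likelihood $\Pr(\y\mid k,v)$ is
\[
\Bigl(ap,\ \ a(1-p),\ \ \frac b2\Bigr)\quad\text{for GRR},\qquad
\Bigl(\frac{ap}{b/2},\ \ \frac{a(1-p)}{b/2},\ \ \frac{1-a}{1-b}\Bigr)\prod_{i=1}^{d'}q(\y[i])\quad\text{for UE}.
\]
By the choice of $a$ and $b$, both triples are proportional to
\[
\bigl(pe^{\epsilon_1},\ (1-p)e^{\epsilon_1},\ \tfrac12\bigr)=(w_1,w_{-1},w_0)/(e^{\epsilon_2}+1).
\]
Hence there is a constant $c_\y>0$ such that, for every input $\cS$,
\begin{equation}\label{eq:avg}
\Pr(\y\mid\cS)=c_\y\,\mathbb{E}[W],\qquad\text{where }W=w_{v\,\y[k]}\text{ and }\langle k,v\rangle\text{ is sampled from }\cS.
\end{equation}

\textbf{Step 2. One average.}
We have $W=w_0$ with probability at least $1-1/m$. For UE this is vacuous, and for GRR it follows from \eqref{eq:sample}, because $\y$ has only one nonzero entry. Set aside mass $1-1/m$ at $w_0$. The remaining mass $1/m$ lies in $[w_{\min},w_1]$, so
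\[
w_{\min}+(m-1)w_0\ \leqslant\ m\,\mathbb{E}[W]\ \leqslant\ w_1+(m-1)w_0 .
\]
By \eqref{eq:avg}, the ratio $\Pr(\y\mid\cS)/\Pr(\y\mid\cS')$ is at most the right side divided by the left side, which is \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{apx:exact}

\begin{proof}
Let $r=\ell/m$, so that $r=\ell$ for UE, $r=1$ for GRR, and $d>r$ in both cases. Let $\y$ equal $1$ on the keys $1,\dots,r$ and $0$ elsewhere. Consider the inputs
\[
\cS_{1}=\{\langle i,1\rangle:1\leqslant i\leqslant r\},\qquad
\cS_{-1}=\{\langle i,-1\rangle:1\leqslant i\leqslant r\},\qquad
\cS_0=\{\langle r+1,1\rangle\}.
\]
Under $\cS_{\pm1}$, a possessed pair is sampled with probability $r/\ell=1/m$, and then $W=w_{\pm1}$. Otherwise a dummy key is sampled and $W=w_0$. Under $\cS_0$, we always have $W=w_0$. By \eqref{eq:avg},
\[
\Pr(\y\mid\cS_t)=\frac{c_\y}{m}\bigl(w_t+(m-1)w_0\bigr)\qquad\text{for }t\in\{1,-1,0\}.
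\]
The ratio \eqref{eq:main} is therefore attained by $\cS_1$ against $\cS_{-1}$ or against $\cS_0$.
\end{proof}

\section{Proof of Corollary \ref{cor:general}}\label{apx:general}

\begin{proof}
Write an output as a vector $\y$ with support $R$. If $c_R=0$, it has probability zero under every input, so assume $c_R>0$. According as $v\,\y[k]$ is $1$, $-1$ or $0$, its likelihood is
\[
c_R\,2^{1-|R|}\bigl(pe^{\epsilon_1},\ (1-p)e^{\epsilon_1},\ \tfrac12\bigr),
\]
so \eqref{eq:avg} holds. By \eqref{eq:sample}, the sampled key lies in the fixed set $R$ with probability at most $\min\{1,s/\ell\}=1/m$. Thus $W=w_0$ with probability at least $1-1/m$, and Step 2 of Appendix \ref{apx:main} applies, since it does not require $m$ to be an integer.
\end{proof}

\end{document}
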